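# On path trees and the sharp Airy correction to the Heilmann–Lieb bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The descending "super tree" of Gorsky, Nechaev and Valov is the tree of self-avoiding paths of a complete graph. Its spectral edge is described by the zeros $a_1>a_2>\dots$ of the Airy function. We prove that this edge is asymptotically extremal among the path trees of all simple graphs. As $n\to\infty$, uniformly in $3\le d<n$, the maximum of the largest matching root over graphs with $n$ vertices and degrees at most $d$ is
$$\sqrt{d-1}\,\big[2+(a_1+o(1))(An)^{-2/3}\big],\qquad A=\frac{d(d-1)}{(d-2)^2}.$$
A sequence of graphs attains this value if and only if, for every fixed $k$, its $k$-th root obeys the same formula with $a_k$. This happens for regular graphs on which the non-backtracking walk mixes uniformly in time $o(n^{1/3})$ and rarely closes short cycles. In particular, it happens with high probability for random regular graphs of any degree $d\ge3$.

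## I. Introduction

A classical correspondence connects the monomer–dimer model on a graph with a one-particle problem on a tree. The matching polynomial of a simple graph $G$ on $n$ vertices is
$$\mathcal M_G(\lambda)=\sum_M(-1)^{|M|}\lambda^{n-2|M|},$$
where $M$ runs over the matchings of $G$. Heilmann and Lieb [1] proved that its roots $\lambda_1\ge\dots\ge\lambda_n$ are real, and that
$$\lambda_1\le2\sqrt{d-1}\tag{1}$$
if all degrees are at most $d$, where $d\ge2$. Godsil [2] showed that, for connected $G$, $\lambda_1$ is the spectral radius of the *path tree*, whose vertices are the self-avoiding paths issuing from a fixed vertex. The polynomial $\mathcal M_G$ is also the mean characteristic polynomial of the adjacency matrix with random signs [3].

Gorsky, Nechaev and Valov [4] counted paths on "super trees", whose branching changes linearly with the generation. For the branchings $n-1,n-2,\dots,1$ the radial transfer matrix produces a Hermite polynomial, with largest zeros
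$$\lambda_k=2\sqrt n+(a_k+o(1))\,n^{-1/6},\qquad a_1=-2.338\ldots$$
They interpreted this as Kardar–Parisi–Zhang (KPZ) scaling in a one-particle problem. They asked where else such scaling occurs, and raised the question of trees with random valencies.

Their descending tree is the path tree of the complete graph. For a general graph the path tree has irregular branching and no radial reduction. We show that the Airy edge nevertheless governs the whole class. For $d\ge3$ put
$$q=d-1,\qquad A=\frac{d(d-1)}{(d-2)^2},\qquad \sigma=(An)^{-1/3},\qquad \lambda_k=\sqrt q\,(2+\sigma^2\xi_k).\tag{2}$$
The degree $d$ may depend on $n$ in any way. We prove the following as $n\to\infty$.

* Every sequence of graphs with degrees at most $d$ has $\limsup\xi_1\le a_1$.
* If $\xi_1\to a_1$, then $\xi_k\to a_k$ for every fixed $k$. So an extremal graph has, up to scale, the edge of a super tree with about $An$ generations.
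* Equality holds for $d$-regular graphs on which the non-backtracking walk mixes uniformly in time $o(n^{1/3})$ and makes, on average, $o(n^{-2/3})$ returns to its starting point during that time. Random regular graphs qualify with high probability.

Together these statements determine the second term of the best possible bound (1).

The finite depth of the path tree improves (1) by a relative amount of order $n^{-2}$. Comparing its closed walks with those of the infinite regular tree gives the order $n^{-2/3}$, but misses the coefficient because it ignores self-avoidance. The global distribution of matching roots has been studied for sparse [5] and dense [6] graph sequences, and the maximum of $\lambda_1$ for a given number of edges was found in [7]. We know of no earlier determination of the second term in (1), or of the individual edge roots outside explicitly solvable families. The scale $(An)^{-2/3}$ also appears in the Tracy–Widom theorem of Huang, McKenzie and Yau [8] for adjacency matrices of random regular graphs.

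The main difficulty is that an arbitrary graph need be neither homogeneous nor rapidly mixing. We add an external field of prescribed total strength, placed so as to maximize the partition function. We then show that the maximum is asymptotically a subsolution of the Airy equation. This optimization is related in spirit to the capacity method of Gurvits [9] and to the barrier method of Marcus, Spielman and Srivastava [10]. The role of non-backtracking walks on the time scale $n^{1/3}$ is familiar from Sodin's work on band matrices [11].

Section II collects the identities we need. Section III proves the bound and treats equality. Section IV exhibits graphs attaining it, and Section V gives consequences for path counting and Ramanujan graphs.

## II. Matching polynomials and paths on trees

Throughout, $G$ is simple, has $n$ vertices, and has degrees at most $d\ge3$. Since $1<A\le6$, the parameter $\sigma$ is of order $n^{-1/3}$. Positive constants $c,C$ never depend on $n$ or $d$. From [1] we use the reality of the roots, the bound (1), and the fact that deleting a vertex does not increase $\lambda_1$.

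### A. The recursion in an external field

For a vertex set $W$ and a field $x=(x_i)$, define
$$\mu^W(x)=\sum_{M\text{ in }G-W}(-1/q)^{|M|}\prod_{i\notin W\cup V(M)}x_i,\qquad \mu=\mu^\emptyset .$$
For a constant field, the roots of $\mu$ are $2+\sigma^2\xi_k$. Write $x_*=2+\sigma^2\xi_1$, and call $x$ *admissible* if $x_i\ge x_*$ for all $i$ and $\mu(x)>0$.

The coefficients of $h\mapsto\mu^W(x_*+h)$ are values $\mu^{W'}(x_*)\ge0$. Hence the admissible set is convex and is preserved when the field increases. For $i\notin W$,
$$\mu^W=x_i\mu^{W\cup i}-q^{-1}\sum_{j\sim i,\ j\notin W}\mu^{W\cup\{i,j\}},$$
so all $\mu^W$ are positive on the admissible set. Put $m_i^W=\partial_i\ln\mu^W$ and $m_i=m_i^\emptyset$. Thus $m_i^W=0$ for $i\in W$. For $i\notin W$ we have $m_i^W=\mu^{W\cup i}/\mu^W$ and
$$\frac1{m_i^W}=x_i-\frac1q\sum_{j\sim i}m_j^{W\cup i}.\tag{3}$$
By downward induction on $W$, the function $1/m_i^W$ is concave in $x$, so $m_i^W$ is log-convex. Since $1/\mu$ is a product of such ratios, $\ln\mu$ is concave.

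Differentiating (3) and iterating gives the Heilmann–Lieb identity
$$C^W_{ij}:=-\partial_jm_i^W=m_i^W\big(m_j^W-m_j^{W\cup i}\big)=\sum_{P:\,i\to j}q^{-|P|}\left(\frac{\mu^{W\cup P}}{\mu^W}\right)^2.\tag{4}$$
Here $P$ runs over self-avoiding paths in $G-W$, and $|P|\ge0$ is the number of edges. In particular, every $m_j^W$ decreases when $W$ grows. We write $\mathbf C$ for the symmetric matrix $(C^\emptyset_{ij})$.

### B. A random branch of the path tree

Give each vertex $d$ slots, one for each incident edge and the rest empty. The non-backtracking walk $k_0,k_1,\dots$ leaves $k_0$ through a uniform slot. Afterwards it leaves each vertex through one of the $q$ slots other than the arrival slot, chosen uniformly. An empty slot returns the walk to the same vertex through the same slot. The chain of outgoing slots is doubly stochastic, so the walk is stationary when $k_0$ is uniform.

Let $\mathcal F_j$ be the history up to time $j$, let $W_j=\{k_0,\dots,k_{j-1}\}$, and let $\tau$ be the first $j$ with $k_j\in W_j$. For $j<\tau$ put
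$$R_j=m_{k_j}^{W_j},\qquad C_j(v)=C^{W_j}_{k_jv}.$$
Set both to zero for $j\ge\tau$. The walk itself continues after $\tau$. Equation (3) becomes
$$\frac dq\,\mathbb E[R_1|\mathcal F_0]=x_{k_0}-\frac1{R_0},\qquad \mathbb E[R_{j+1}|\mathcal F_j]=x_{k_j}-\frac1{R_j}\quad(1\le j<\tau).\tag{5}$$

Define
$$\varphi_{ij}=q^{i-j}R_iR_{i+1}^2\cdots R_j^2,\qquad \varphi_j=\sum_{i=0}^j\varphi_{ij}=R_j+\frac{R_j^2}{q}\varphi_{j-1},\qquad\varphi_{-1}=0.\tag{6}$$
By (4), $C_i(v)/R_i=m_v^{W_i}-m_v^{W_{i+1}}$. Telescoping gives, for $j<\tau$,
$$m_{k_j}-\varphi_j=\sum_{i=0}^j\left[\frac{C_i(k_j)}{R_i}-\varphi_{ij}\right].\tag{7}$$
Each bracket is nonnegative, because $\varphi_{ij}$ is the contribution of the single path $(k_i,\dots,k_j)$ in (4). Hence $\varphi_j\le m_{k_j}$ for all $j$.

For a constant sequence $R_j=R\in(0,\sqrt q)$, the recursion (6) has the fixed point
$$u=U(R)=\frac{R}{1-R^2/q}.$$
Put $\alpha=1+2Ru/q$, $\beta=R^2/q$ and $u_c=U(1)$. Then
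$$U'(R)=\frac{\alpha}{1-\beta},\qquad U'(1)=\frac dq\,u_c^2=A.$$
The deviations $\rho_j=R-R_j$ and $y_j=u-\varphi_j$ satisfy, for $j\ge1$,
$$y_j=\alpha\rho_j+\beta y_{j-1}-q^{-1}\big[u\rho_j^2+(R+R_j)\rho_jy_{j-1}\big].\tag{8}$$

### C. The resolvent outside the spectrum

Take the constant field $x=2+s\sigma^2$ with $s>0$. Let $R=1-\sigma\sqrt s+O(\sigma^2)$ be the smaller solution of $R+1/R=x$. Induction in (3) gives
$$R_j\le R\quad(j\ge1),\qquad m_i\le U(R).\tag{9}$$
For this field define
$$S_n(s)=\frac1{A\sigma}\Big(\frac1n\sum_im_i-u_c\Big)=\sum_k\frac1{s-\xi_k}-\frac{u_c}{A\sigma}.$$

**Lemma 1.** *Suppose that for all $s,s'>0$,*
$$S_n(s)-S_n(s')\to\frac{\mathrm{Ai}'(s)}{\mathrm{Ai}(s)}-\frac{\mathrm{Ai}'(s')}{\mathrm{Ai}(s')}.$$
*Then $\xi_k\to a_k$ for every fixed $k$, and $\sum_k(1-\xi_k)^{-2}$ stays bounded.*

*Proof.* Since $\xi_k\le0$, the functions $S_n$ are convex, so their derivatives converge. By the Hadamard product for $\mathrm{Ai}$,
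$$\sum_k(s-\xi_k)^{-2}\to\sum_k(s-a_k)^{-2}.$$
Put $z_k=(1-\xi_k)^{-1}$. The measures $\sum_kz_k^2\delta_{z_k}$ on $[0,1]$ have bounded mass. The last display gives the integral of $(1+(s-1)z)^{-2}$ against any weak limit. Expanding at $s=1$ determines all its moments. The limit is therefore the corresponding measure built from the $a_k$. ∎

## III. Extremality of the Airy edge

**Theorem 1.** *For any sequence of simple graphs with $n\to\infty$ vertices and degrees at most $d(n)\ge3$,*
$$\limsup\xi_1\le a_1 .$$
*If $\xi_1\to a_1$, then $\xi_k\to a_k$ for every fixed $k$.*

### A. The optimal field

For $t>0$ define
$$\Psi(t)=\max\Big\{\ln\mu(x_*+h):\ h_i\ge0,\ \sum_ih_i=t\Big\}.$$
Choose a maximizer $h$ and put $x=x_*+h$. The optimality conditions give a number $u$ such that
$$m_i(x)\le u\ \text{ for all }i,\qquad m_i(x)=u\ \text{ if }h_i>0.\tag{10}$$

The function $\Psi$ is concave. At $t$ it is touched from below by the smooth function $t'\mapsto\ln\mu(x_*+t'h/t)$, so it is differentiable and $\Psi'(t)=u$. We have $\Psi(0+)=-\infty$ because $\mu(x_*)=0$, and $\Psi$ grows logarithmically at infinity. Thus $\Psi'$ decreases continuously from $+\infty$ to $0$.

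Set $\ell=\lceil2\ln n\rceil$, $L=\ell^3$ and $\varepsilon=n^{-1/2}$. For a function $f$ on the vertices, let $\bar f=L^{-1}\sum_{j<L}f(k_j)$ be its average along the stationary walk. Define the effective field
$$\theta=\frac{\mathbb E\bar h^2}{\mathbb E\bar h}=\frac tn+\frac nt\operatorname{Var}\bar h,\qquad \frac tn\le\theta\le\max_ih_i.\tag{11}$$

### B. A bound on the curvature of $\Psi$

**Proposition 2.** *Fix $K$. Suppose that $\xi_1\ge-K$ and that $u=\Psi'(t)$ satisfies $|u-u_c|\le K\sigma$. Write $u=U(R)$, $B=R+1/R$ and $D=B-x_*-\theta$. Then $\max_ih_i\le B-x_*=O(\sigma^2)$. For large $n$ and all $\delta\ge0$,*
$$\Psi(t+\delta)\ge\Psi(t)+(u-2\varepsilon)\delta-\frac{\delta^2}2\big(A^2D+o(\sigma^2)\big).\tag{12}$$
*For given $K$, the error terms are uniform in $G$, $d$, $t$ and $\delta$.*

*Proof.* We have $R=1+O(\sigma)$ and $B=2+O(\sigma^2)$. Start the walk from the distribution $h/t$, and evaluate all $R_j$ at the optimal field. By (7) and (10), $\varphi_0=R_0=u$ and $\varphi_j\le u$ for all $j$.

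In particular $\varphi_1\le u$, which forces $R_1\le R$. By (5),
$$0\le\mathbb E[\rho_1|\mathcal F_0]=\frac qd\,(B-x_{k_0}).\tag{13}$$
So $x_i\le B$ on the support of $h$, and hence everywhere. This proves the first claim and shows that $0\le D=O(\sigma^2)$.

*Step 1: the field seen by the walk.* Let $g_j=\mathbb Eh(k_j)$ for this walk, so $0\le g_j\le C\sigma^2$. The stationary correlation of $h$ at lag $j$ is $(t/n)g_j$. Expanding $\mathbb E\bar h^2$ gives
$$\sum_{r=1}^L\sum_{j<r}g_j=\sum_{j<L}(L-j)g_j\ge\frac{L^2\theta}2 .$$
The terms with $r<\ell^2$ contribute $o(L^2\sigma^2)$. We can therefore fix $r\in[\ell^2,L]$ with $\sum_{j<r}g_j\ge r(\theta-o(\sigma^2))$. Equivalently,
$$\sum_{j<r}\mathbb E(B-x_{k_j})\le r\big(D+o(\sigma^2)\big).\tag{14}$$

*Step 2: most branches stay near the fixed point.* Let $\mathcal G_j$ be the event that $y_i\le\varepsilon$ for all $i\le j$. It implies $j<\tau$. The right side of the recursion (6) increases in $R_j$, with slope at least $1$ and bounded slope on $[0,R]$. Also $\beta\le\frac12+o(1)$. Consequently,
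$$|\rho_j|\le\varepsilon\ \text{ on }\mathcal G_j,\qquad \rho_j\ge c\varepsilon\ \text{ on }\mathcal G_{j-1}\setminus\mathcal G_j\qquad(j\ge1).$$
On $\mathcal G_j$ with $j\ge1$, equation (5) gives
$$\mathbb E[\rho_{j+1}|\mathcal F_j]=B-x_{k_j}+\frac{\rho_j}{RR_j}=B-x_{k_j}+\rho_j+O(\varepsilon\sigma),$$
and $\varepsilon\sigma=o(\sigma^2)$.

Put $\hat\rho_j=\mathbb E[\rho_j;\mathcal G_j]$, $\hat y_j=\mathbb E[y_j;\mathcal G_j]$ and $\pi_j=1-\mathbb P(\mathcal G_j)$. Summing the last relation and using (13), (14) and $B-x_i\ge0$, we obtain
$$\hat\rho_j+c\varepsilon\pi_j\le r\big(D+o(\sigma^2)\big)\qquad(1\le j\le r).\tag{15}$$
Since $y_j\ge0$, equation (8) gives
$$0\le\hat y_j\le\alpha\hat\rho_j+\beta\hat y_{j-1}+O(\varepsilon^2),\qquad\hat y_0=0.\tag{16}$$
As $\alpha/(1-\beta)=A+o(1)$, it follows that
$$\hat y_j\le r\big(AD+o(\sigma^2)\big)\qquad(j\le r).\tag{17}$$
Now (16) and (17) imply $\hat\rho_r\ge-Cr\sigma^2$. Then (15) gives $\pi_r=O(r\sigma^2/\varepsilon)=o(1)$.

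*Step 3: a branch with small response.* On $\mathcal G_r$ we have $R_i=1+o(1)$ for $1\le i\le r$, and
$$\sum_{i\le r-\ell}\varphi_{ir}\le C(0.6)^\ell=O(1/n).$$
The left side of (7) at $j=r$ is at most $y_r$. Keeping only the brackets with $1\le i\le r-\ell$, we get from (17)
$$\sum_{i=1}^{r-\ell}\mathbb E[C_i(k_r);\mathcal G_r]\le r\big(AD+o(\sigma^2)\big).$$
Since $\ell=o(r)$, some term, say the one with $i=p$, is at most $AD+o(\sigma^2)$.

The initial segments $P=(k_0,\dots,k_p)$ with $\mathbb P(\mathcal G_r|P)\ge1-\sqrt{\pi_r}$ have total probability $1-o(1)$. We can therefore fix one of them such that
$$\mathbb E[C_p(k_r)\,|\,P,\mathcal G_r]\le AD+o(\sigma^2).$$
Let $\nu$ be the law of $k_r$ given $P$ and $\mathcal G_r$.

*Step 4: adding a field in the direction $\nu$.* The events $\mathcal G_j$ are now kept fixed as sets of paths. For a continuation of $P$, put
$$\chi_j=-\partial_\nu R_j=\sum_v\nu_vC_j(v)\ge0.$$
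Step 3 says that $\chi_p\le AD+o(\sigma^2)$. Differentiating (5) gives, for $p\le j<\tau$,
$$\mathbb E[\chi_{j+1}|\mathcal F_j]=\chi_j/R_j^2-\nu_{k_j}\le\chi_j/R_j^2 .$$
On $\mathcal G_j$ we have $R_j=1+O(\sigma)$, and $r\sigma=o(1)$. Hence
$$\mathbb E[\chi_j\,|\,P,\mathcal G_r]\le AD+o(\sigma^2)\qquad(p\le j\le r).\tag{18}$$

For a fixed path in $\mathcal G_r$, regard $\Phi=\sum_{i=p}^r\varphi_{ir}$ as a function of the field. It is convex, being a sum of products of log-convex functions. By (7), $\Phi\le m_{k_r}$ at every admissible field. At the optimal field, $\Phi\ge u-2\varepsilon$, and by (6)
$$0\le\frac{\partial\Phi}{\partial R_j}\le\Big(1+\frac{2R_ju}q\Big)\prod_{i=j+1}^r\frac{R_i^2}q\le(1+o(1))\,\alpha\beta^{r-j}.$$
Bound $\Phi$ from below by its tangent line, average over the paths given $P$ and $\mathcal G_r$, and use (18). For all $\delta\ge0$ this gives
$$\sum_v\nu_v\,m_v(x+\delta\nu)\ge u-2\varepsilon-\delta\big(A^2D+o(\sigma^2)\big).$$
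The left side is the derivative of $\ln\mu(x+\delta\nu)$. Since $\Psi(t+\delta)\ge\ln\mu(x+\delta\nu)$, integration proves (12). ∎

### C. Comparison with the Airy equation

Suppose that $\xi_1\to\xi\in[a_1,0]$ along a subsequence. We show that $\xi=a_1$. Rescale by
$$t=n\sigma^2T,\qquad Y_n(T)=\frac{\Psi'(t)-u_c}{A\sigma},\qquad\Theta_n(T)=\frac\theta{\sigma^2}.$$
When $Y_n(T)$ is bounded, $B=2+\sigma^2Y_n(T)^2+o(\sigma^2)$. Since $An\sigma^3=1$ and $n\sigma^2\varepsilon\to0$, Proposition 2 and (11) give
$$T\le\Theta_n(T)\le Y_n(T)^2-\xi+o(1),\tag{19}$$
$$\int_0^z\big[Y_n(T)-Y_n(T+z')\big]dz'\le\frac{z^2}2\big[Y_n(T)^2-\xi-\Theta_n(T)\big]+o(1).\tag{20}$$
For each $K$, these hold uniformly over $0\le z\le1$ and all $T$ with $|Y_n(T)|\le K$.

The function $Y_n$ decreases continuously from $+\infty$ to $-u_c/(A\sigma)$. By monotonicity, (20) implies $Y_n(T)-Y_n(T+z)\le C_Kz+o(1)$ for $z\le\frac12$ and $|Y_n(T)|\le K$. So the truncations of $Y_n$ to $[-K,K]$ are asymptotically Lipschitz. A further subsequence therefore converges to a continuous nonincreasing map $Y:[0,\infty)\to[-\infty,+\infty]$ with $Y(0)=+\infty$.

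By (19) the zeros of $Y_n$ stay bounded, so $Y=+\infty$ exactly on a bounded interval $[0,T_0]$. Inequality (20) with $z=1$ and Fatou's lemma show that $Y$ is finite on all of $(T_0,\infty)$. There the convergence is locally uniform and $Y$ is locally Lipschitz. Letting $n\to\infty$ and then $z\to0$ in (20), we find
$$Y'+Y^2\ge\xi+T\qquad\text{for almost every }T>T_0.\tag{21}$$

Let $\psi=\exp\int Y$. Near $T_0$, inequality (21) gives $(1/Y)'\le2$. Hence $Y\ge1/(2(T-T_0))$ there, and $\psi(T_0+)=0$. Consider the Wronskian
$$w(T)=\psi(T)\big[Y(T)\,\mathrm{Ai}(\xi+T)-\mathrm{Ai}'(\xi+T)\big].$$
Since $\xi+T>a_1$, the Airy factor is positive, so (21) makes $w$ nondecreasing. Its lower limit at $T_0$ is nonnegative. Its upper limit at infinity is nonpositive, because $Y$ is bounded above there and $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than any exponential.

Thus $w\equiv0$, and $\psi$ is proportional to $\mathrm{Ai}(\xi+T)$. The condition $\psi(T_0+)=0$ forces
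$$\xi=a_1,\qquad T_0=0,\qquad Y(T)=\frac{\mathrm{Ai}'(a_1+T)}{\mathrm{Ai}(a_1+T)}.\tag{22}$$
This proves the first assertion of Theorem 1.

### D. The case of equality

Assume now that $\xi_1\to a_1$. Then $Y_n$ converges locally uniformly on $(0,\infty)$ to the function (22), for which (21) is an equality. Taking $n\to\infty$ and then $z\to0$ in (20) shows that $\Theta_n(T)\to T$ locally uniformly. By (11), the function $f=h-t/n$ satisfies
$$\|f\|_\infty=O(\sigma^2),\qquad\mathbb E|\bar f|=o(\sigma^2).\tag{23}$$
The next lemma shows that such a perturbation of the field has a negligible effect.

**Lemma 3.** *Let $x$ be admissible, with $\max_im_i\le U(R)$ for $R=1-c\sigma$. Then for every $f$,*
$$n^{-1}\|\mathbf Cf\|_1\le C\big(\sigma^{-1}\mathbb E|\bar f|+L\|f\|_\infty\big).$$

*Proof.* Write $u=U(R)$. Put $v_j=(R_0\cdots R_j)^2/\varphi_j$ for $j<\tau$, and $v_j=0$ afterwards. By (4),
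$$(\mathbf Cf)_i=m_i^2f(i)+\frac dq\,\mathbb E\Big[\sum_{j\ge1}v_j\varphi_jf(k_j)\,\Big|\,k_0=i\Big].$$
For $1\le j<\tau$ and $z=R_j\varphi_{j-1}$, equation (6) gives
$$\frac{v_j}{v_{j-1}}=\frac z{1+z/q},\qquad z+\frac{z^2}q=\varphi_j\varphi_{j-1}\le u^2-u(u-\varphi_j).$$
The ratio $v_j/v_{j-1}$ is thus an increasing function of $\varphi_j\varphi_{j-1}\in[0,u^2]$. Its slope is bounded below, and its value at $u^2$ is $R^2$. Therefore
$$v_j\le v_{j-1}\big(R^2-c'(u-\varphi_j)\big).$$
So $v_j$ is nonincreasing, $v_j\le uR^{2j}$, and $\sum_{j\ge1}v_j(u-\varphi_j)\le C$.

We may consequently replace $\varphi_j$ by $u$ in the formula for $\mathbf Cf$, at a cost $O(\|f\|_\infty)$. Since $v_j$ is bounded and monotone, we may then replace $f(k_j)$ by $L^{-1}\sum_{l<L}f(k_{j+l})$, at a cost $O(L\|f\|_\infty)$. Take absolute values and average over $i$. Stationarity and $\sum_jR^{2j}=O(1/\sigma)$ finish the proof. ∎

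Fix $s,s'>0$. Let $h^s$ be the maximizer for $T=s-\xi_1$, and let $t_s$ be its total mass. Put $x^s=x_*+h^s$ and $p^s=h^s/t_s$, so that $p^s_i\le C/n$. The constant field with the same mass is $\tilde x^s=2+s\sigma^2$.

The hypothesis of Lemma 3 holds at $\tilde x^s$ by (9). It holds at $x^s$ by (10) and (22), since $\mathrm{Ai}'(s)<0$. By convexity of the $m_i$, it also holds on segments joining such points. Integrating the lemma along these segments, and using (23) and the symmetry of $\mathbf C$, we get
$$\|m(x^s)-m(\tilde x^s)\|_1=o(n\sigma),\qquad\big\langle p^s-n^{-1}\mathbf 1,\ m(\tilde x^s)-m(\tilde x^{s'})\big\rangle=o(\sigma).$$
Hence, by (10),
$$A\sigma\big[S_n(s)-S_n(s')\big]=\big\langle p^s,\ m(x^s)-m(x^{s'})\big\rangle+o(\sigma)\ge\Psi'(t_s)-\Psi'(t_{s'})+o(\sigma).$$
Exchanging $s$ and $s'$ gives the opposite inequality. By (22), Lemma 1 applies, and Theorem 1 is proved. ∎

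## IV. Graphs with the edge of a super tree

### A. Mixing and the Riccati equation

**Theorem 2.** *Consider simple $d(n)$-regular graphs with $n\to\infty$ vertices and $d(n)\ge3$. Suppose that for some integers $\kappa=o(n^{1/3})$ the non-backtracking walk has the following two properties.*

*(M) Uniformly in the initial directed edge and the vertex $v$,*
$$\mathbb P(k_\kappa=v\,|\,k_0,k_1)+\mathbb P(k_{\kappa+1}=v\,|\,k_0,k_1)=\frac{2+o(1)}n .$$

*(C) For the stationary walk, $\sum_{j=1}^\kappa\mathbb P(k_j=k_0)=o(n^{-2/3})$.*

*Then $\xi_k\to a_k$ for every fixed $k$.*

*Proof.* By the Markov property, (M) holds at all later times, so we may assume $\kappa\ge2\ln n$. Choose $r$ with $\kappa=o(r)$ and $r=o(n^{1/3})$. Then $r\sigma^2=o(\sigma)$. We use the stationary walk, for which (M) and (C) give
$$\mathbb P(\tau\le j)=o(j\sigma^2)\qquad(j\le4r).\tag{24}$$

Take the constant field $x=2+s\sigma^2$, with $R$ as in Section II C and $u=U(R)$. All estimates are uniform for $s$ in compact subsets of $(0,\infty)$. By (9), $\rho_j\ge0$ for $j\ge1$, and $y_j\ge0$. We evaluate
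$$e_j=\mathbb E(m_{k_j}-\varphi_j)=\mathbb Ey_j-\mathbb Ey_0$$
in two ways.

*Step 1: a priori bounds.* For $1\le j<\tau$, equation (5) gives $\mathbb E[\rho_{j+1}|\mathcal F_j]\ge\rho_j/R^2$. Hence $\rho_j\le\mathbb E[R^{2(\tau-j)}|\mathcal F_j]$.

For $i>j+2\kappa$ we have $\mathbb P(\tau=i|\mathcal F_j)\le3i/n+o(\sigma^2)$. Indeed, collisions with lag at least $\kappa$ are bounded by (M). Shorter ones are bounded by (C), because from time $j+\kappa$ onwards the conditional law of the outgoing edge is at most five times the uniform law. Summing over $i$, we find a constant $K$ such that
$$\rho_j\le K\sigma+\mathbb P(\tau\le j+2\kappa\,|\,\mathcal F_j)\qquad(1\le j\le3r).$$
For $\kappa\le j\le3r$ and $1\le i\le j$, it follows from (24) that
$$\mathbb E(\rho_i-K\sigma)_+=o(j\sigma^2),\qquad\mathbb E\rho_i=O(\sigma),\qquad\mathbb E\rho_i^2=o(j\sigma^2).\tag{25}$$

The drift of $\rho_i$ is
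$$\Delta_i=\mathbb E[\rho_{i+1}-\rho_i|\mathcal F_i]=(R_i+R_i^{-1}-x)\mathbf 1_{\{\tau>i\}}\ge0 .$$
On $\{\rho_i\le2K\sigma\}$ it equals $(1-R_i)^2-s\sigma^2+O(\sigma^3)=O(\sigma^2)$. The complementary event has probability $o(1)$, and convexity of $\rho\mapsto(\rho-2K\sigma)_+$ gives
$$\sum_{i=1}^{j-1}\mathbb E[\Delta_i;\rho_i>2K\sigma]\le\mathbb E(\rho_j-2K\sigma)_+=o(j\sigma^2).\tag{26}$$
In particular, $0\le\mathbb E\rho_j-\mathbb E\rho_i\le C(j-i)\sigma^2+o(j\sigma^2)$.

*Step 2: evaluation through the drift.* The first equation in (5) reads
$$y_0=\frac dq\,u\,m_{k_0}\,\mathbb E[\rho_1|\mathcal F_0].$$
So $\mathbb Ey_0^2=o(\kappa\sigma^2)$ and $\mathbb Ey_0=A\,\mathbb E\rho_1+o(\kappa\sigma^2)$. In particular, $S_n$ is bounded.

By (8), $y_i\le\alpha\rho_i+\beta y_{i-1}$, so (25) gives $\mathbb Ey_i^2=o(j\sigma^2)$ for $i\le j$. Iterating (8), we obtain in $L^1$
$$y_j=\alpha\sum_{i=1}^j\beta^{j-i}\rho_i+o(j\sigma^2).\tag{27}$$
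Therefore
$$e_j=A\sum_{i=1}^{j-1}\mathbb E\Delta_i+o(j\sigma^2)=O(j\sigma^2)\qquad(\kappa\le j\le3r).\tag{28}$$

Next let $1\le i\le r$ and $j\in\{2r,2r+1\}$. The nonnegative variable $m_{k_j}-\varphi_j$ has mean $o(\sigma)$, and so does the total drift of $\rho$ up to time $j$. Hence (27) gives
$$\mathbb E[u-m_{k_j}|\mathcal F_i]=A\rho_i+o(\sigma)\quad\text{in }L^1.$$
Average over the two values of $j$. Since $u-m_v\ge0$, condition (M) turns the left side into $(1+o(1))\mathbb Ey_0$. Using $u=u_c-A(1-R)+O(\sigma^2)$, we conclude that
$$R_i=1+\sigma S_n(s)+o(\sigma)\quad\text{in }L^1,\text{ uniformly in }1\le i\le r.\tag{29}$$
Equations (26), (28) and (29) give
$$e_j=Ar\sigma^2\big(S_n(s)^2-s+o(1)\big)\qquad(j=r,\ r+1).\tag{30}$$

*Step 3: evaluation through the paths.* Put $p=r-\kappa$, and split the sum (7) at $i=p$, for $j=r$ or $r+1$.

A bracket with $i\ge p$ is a sum, over paths, of products of ratios $m^W_v$. Restoring the vertices of $W_p$ increases every ratio and enlarges the family of paths. By stationarity, these brackets have total mean at most $e_{j-p}=O(\kappa\sigma^2)=o(r\sigma^2)$.

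The brackets with $i<p$ sum to $m_{k_j}-m_{k_j}^{W_p}+O(1/n)$. Using (24) and then (M), we get
$$\frac{e_r+e_{r+1}}2=\frac{1+o(1)}n\,\mathbb E\Big[\sum_v\big(m_v-m_v^{W_p}\big);\ \tau\ge p\Big]+o(r\sigma^2).\tag{31}$$
The inner sum equals $-\frac{d}{dx}\ln(R_0\cdots R_{p-1})$. Define
$$Z_n(s)=\frac1{r\sigma}\,\mathbb E\big[\ln(R_0\cdots R_{p-1}/u_c);\ \tau\ge p\big].$$
Before time $\tau$ all $R_i$ are at least $1/x$. So (25), (29) and $\mathbb Ey_0=O(\sigma)$ imply $Z_n=S_n+o(1)$. Comparing (30) with (31), and using $An\sigma^3=1$, we obtain
$$Z_n'=s-Z_n^2+o(1).$$

Every subsequence of $S_n$ thus has a locally uniform limit point solving this Riccati equation on $(0,\infty)$. Such a limit is $\psi'/\psi$ for a positive solution of $\psi''=s\psi$. By (9) it is negative, so $\psi$ is bounded at infinity and is a multiple of $\mathrm{Ai}$. Lemma 1 finishes the proof. ∎

### B. Random regular graphs

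Let $G$ be uniform among simple $d$-regular graphs, with $3\le d<n$ and $dn$ even. We verify (M) and (C) with $\kappa=\lceil C\ln n\rceil$.

With high probability, the nontrivial adjacency eigenvalues have modulus at most $2\sqrt q+o(1)$ for fixed $d$ [12]. They are $O(\sqrt d)$ for $d=O(n^{2/3})$ [13] and for $\sqrt n\le d\le n/2$ [14]. Passing to subsequences, and to complements when $d>n/2$, we see that they have modulus at most $(1-c)d$ in every regime.

The law $\nu_j$ of $k_j$, given $(k_0,k_1)$, satisfies $q\nu_{j+1}=\mathbf A\nu_j-\nu_{j-1}$, where $\mathbf A$ is the adjacency matrix. For $|\lambda|\le(1-c)d$, both roots of $qz^2-\lambda z+1$ have modulus at most $\max(1-c,2^{-1/2})$. This gives (M).

For (C) we use the switching method [15]. Condition on the presence of a given path of length at most $\kappa$. We claim that any other pair $vw$ is an edge with probability $O(d/n)$. This is trivial for $d\ge n/10$. Otherwise, replace $vw$ and another oriented edge $ab$ by $va$ and $wb$, keeping the graph simple and the path intact. There are at least $dn-2d(d+1)-2\kappa\ge dn/2$ such switchings, and each resulting graph arises in at most $d^2$ ways. This proves the claim.

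Averaged over the graph, $\mathbb P(\tau\le\kappa)$ is therefore $O(\kappa^2/n)$, and the sum in (C) is $O(\kappa^3/n)$. Markov's inequality gives (C) with high probability.

**Corollary 4.** *For uniform random $d$-regular graphs, with any $3\le d(n)<n$ and $dn$ even, $\xi_k\to a_k$ in probability for every fixed $k$. Moreover, let $\Lambda(n,d)$ be the maximum of $\lambda_1$ over simple graphs with $n$ vertices and degrees at most $d$. Uniformly in $3\le d<n$,*
$$\Lambda(n,d)=\sqrt{d-1}\left[2+(a_1+o(1))\left(\frac{(d-2)^2}{d(d-1)\,n}\right)^{2/3}\right].\tag{32}$$

The upper bound is Theorem 1. The lower bound comes from random regular graphs, with one isolated vertex when $dn$ is odd. Uniformity follows because the sequence $d(n)$ was arbitrary.

## V. Path counting and averaged random matrices

Let $\mathcal Z_{2j}$ be the number of closed $2j$-step walks at the root of the path tree, summed over the $n$ choices of the root. Godsil's formula [2] is $\mathcal Z_{2j}=\sum_k\lambda_k^{2j}$. For any sequence of graphs with $\xi_1\to a_1$, and for $j\sigma^2\to T>0$, we obtain
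$$\mathcal Z_{2j}=\big(2+o(1)\big)\,(4q)^j\sum_{k\ge1}e^{a_kT}.$$
The factor $2$ comes from the symmetry of the roots about zero. The tail of the sum is controlled by $(\lambda_k/2\sqrt q)^{2j}\le e^{j\sigma^2\xi_k}$ for $\lambda_k\ge0$, together with the last claim of Lemma 1. The Airy correction to path counting found in [4] thus persists on irregular trees, including the path trees of random cubic graphs.

Formula (32) also measures the strength of the interlacing method. Every graph has a signing whose largest adjacency eigenvalue is at most $\lambda_1$ [10]. Every connected loopless graph has a $k$-fold cover whose new eigenvalues are at most the largest root of the mean matching polynomial of its $(k-1)$-fold covers [16]. That root cannot exceed the largest matching root of all these covers. Applying the second statement to $K_{d,d}$ gives the following.

**Corollary 5.** *Let $3\le d<n$. Every simple graph with $n$ vertices and degrees at most $d$ has a signing with largest eigenvalue at most $\Lambda(n,d)$. If $2d$ divides $n$, there is a simple bipartite $d$-regular graph on $n$ vertices whose nontrivial eigenvalues all have modulus at most $\Lambda(n,d)$.*

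In the units (2), these graphs lie below the Ramanujan bound by at least $|a_1|-o(1)$, that is, by about $2.34$. For comparison, at fixed $d$ the second eigenvalue of a random regular graph converges in the same units to the GOE Tracy–Widom law [8], whose mean is about $-1.21$.

## VI. Conclusion

The Airy edge of the descending super tree does not depend on radial symmetry or on an explicit solution. Among simple graphs of given size and maximal degree $d\ge3$, it is asymptotically the highest possible edge. Reaching its first zero forces all the others. The degree enters only through the overall scale and the effective number of generations $An$.

These results concern the averaged characteristic polynomial, so they describe the KPZ scale but not Tracy–Widom fluctuations. The compactness argument also gives no rate for the $o(1)$ term in (32).

Two questions remain open. One is whether (32) has an analogue with $2\sqrt{d-1}$ replaced by the spectral radius of a prescribed irregular universal cover. The other concerns graphs with many short cycles, such as hypercubes and high-dimensional tori. Condition (C) fails for them, and one may expect Airy zeros around a shifted edge.
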